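# What a Click Is Worth: The Limits of List Reinforcement in the Database Signaling Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query interface that returns a list may learn which entity the user clicked, or only that the list satisfied her. Termehchy and Touri proposed a reinforcement rule for each kind of feedback and analyzed lists of length one. We determine what the two rules learn for lists of $k\ge2$ distinct entities out of $m>k$, when the user's strategy is fixed and a list is sampled in proportion to the product of its rewards. Under both rules the strategy converges almost surely. With clicks, the limiting payoff exceeds $3/4$ of the optimum, and we find the exact worst-case ratio for every $k$. Without clicks, the worst-case ratio is $(1+o(1))/\sqrt k$. In fact, for every query the limiting payoff is, up to universal constant factors, $k/m$ plus the $\ell_2$ norm of the $k^2$ largest intent probabilities. For $1\ll k\ll m$ it approaches an explicit Orlicz norm of these probabilities. In that regime, the rule without clicks fails at least about half of the time, whichever strategy the user fixes.

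## 1 Introduction

A vague query fits many entities of a database, so query interfaces answer it with a list. The feedback on a list can be precise or coarse. A user who searches for a hotel may open one of ten results, which tells the interface what she wanted. She may instead read a phone number off the result page and leave, which shows only that one of the ten was right.

Termehchy and Touri [21] model querying as a signaling game and give a learning rule for each situation. If there is a click, the clicked entity is reinforced. Otherwise, every entity on a successful list is reinforced. They prove that the payoff is a submartingale when lists have length one, where the two rules coincide. They expect the analysis to extend to longer lists and to be similar for the two rules.

We ask how much the click is worth in the long run. Throughout, the user's strategy is fixed, and lists of $k$ distinct entities out of $m$, with $2\le k<m$, are drawn by the product rule of Section 4. Let $p$ be the distribution of the intent behind a query. The best list earns the sum of the $k$ largest entries of $p$. We prove the following.

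- Under both rules, the strategy converges almost surely (Theorem 5.3).
- With clicks, the worst-case ratio of the limiting payoff to the optimum is a constant $\alpha_k\in(\frac34,\frac34+\frac1{4k}]$, given by a formula in Laguerre polynomials (Theorem 5.4).
- Without clicks, the limiting payoff lies between $\max\{\Lambda/3,\,k/m\}$ and $3\Lambda+k/m$, where $\Lambda$ is the $\ell_2$ norm of the $k^2$ largest entries of $p$. The worst-case ratio is asymptotic to $1/\sqrt k$. The payoff also equals an explicit norm of $p$ that does not involve $k$, up to an error $O(k^{-1/2}+k/m)$ (Theorem 5.7).

The user cannot repair this loss by choosing a better language (Corollary 5.8). Take a million equally likely entities, ten thousand queries, and lists of length 100. If she reserves each query for 100 entities, the payoff with clicks tends to 1. Without clicks, its limit is below $0.11$ for every fixed user strategy.

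## 2 Related Work

McCamish et al. [18] extend the game of [21] to graded rewards and adapting users. Their payoff is linear in the database strategy, as it is for a single result, and they again prove that it improves stochastically and converges. Hu, Skyrms, and Tarrès [12] analyze signaling games in which both players learn and the receiver picks one action. For single choices, reinforcement is known to find the best option [3, 16, 22]. We are not aware of earlier bounds on the limiting payoff of either list rule.

Sampling a set in proportion to a product of weights is known as conditional Poisson sampling [6]. Pemantle and Skyrms [19] combine it with reinforcement of whole groups in a model of network formation. Convergence theorems for urns with multiple draws [14, 15] concern drawn balls whose colors may repeat, whereas our colors must be distinct. Concave potentials have been used for urns on graphs and hypergraphs [1, 4] and for markets with popularity feedback [22]. Our convergence proof follows this idea and uses the relative entropy Lyapunov function of replicator dynamics [10], in a form that is an exact supermartingale.

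The constant $3/4$ is familiar from selfish routing [20] and proportional allocation [13], and our bound ends with the same quadratic inequality. The form of $\Lambda$ is suggested by Holmstedt's interpolation formula [11]. Bandit algorithms learn the best list with vanishing average regret under either kind of feedback; see [5] for the known rates and for recent results on winner feedback. The losses that we find are therefore properties of the reinforcement rules.

## 3 Framework

### 3.1 Basic Definitions

Let $[m]=\{1,\dots,m\}$. For a vector $x$ and a set $S$, write $x^S=\prod_{i\in S}x_i$ and $x(S)=\sum_{i\in S}x_i$. The vectors $x_{-i}$ and $x_{-il}$ omit the indicated coordinates. Let $\sigma_r(x)=\sum_{|S|=r}x^S$, with $\sigma_0=1$ and $\sigma_{-1}=0$. If $x\ge0$ and $\sigma_r(x)>0$, an *$r$-list from $x$* is a random $r$-element set that equals $S$ with probability $x^S/\sigma_r(x)$.

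A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use four standard facts.

- **(F1)** For $x\ge0$, we have $\sigma_r^2\ge\sigma_{r-1}\sigma_{r+1}$ (Newton) and $r\sigma_r\le\sigma_1\sigma_{r-1}$.
- **(F2)** The ratio $\sigma_r/\sigma_{r-1}$ is concave on the positive orthant [17].
- **(F3)** The polynomial $\sigma_r$ is stable, and so is $\sum_ib_i\partial_i\sigma_r$ for nonzero $b\ge0$ [7].
- **(F4)** Let $F$ be stable and homogeneous of degree $k$, with nonnegative coefficients. Then $F^{1/k}$ is concave on the nonnegative orthant. If $t\mapsto F(z+tv)$ is constant for some $z$ with positive entries, then $\sum_iv_i\partial_iF$ is the zero polynomial [2, 9].

### 3.2 The Signaling Game with Lists

There are $m$ entities and $n$ queries. In each interaction the user independently draws an intent $i$ from a prior $\pi$ and submits query $j$ with probability $P_{ij}$. The row-stochastic matrix $P$ is fixed. Query $j$ has probability $\lambda_j=\sum_i\pi_iP_{ij}$, and we ignore queries with $\lambda_j=0$. Given query $j$, the intent has distribution $p^j_i=\pi_iP_{ij}/\lambda_j$. The interface returns $k$ entities, where $2\le k<m$, and the interaction succeeds if the intent is among them.

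Suppose that a query with intent distribution $p$ is answered by a $k$-list from $x$. Entity $i$ is shown with probability
$$\mu_i(x)=\frac{x_i}{c_i(x)},\qquad c_i(x)=\frac{\sigma_k(x)}{\sigma_{k-1}(x_{-i})}=x_i+\frac{\sigma_k(x_{-i})}{\sigma_{k-1}(x_{-i})}.\tag{1}$$
The success probability is
$$U_p(x)=\sum_ip_i\mu_i(x)=\frac{F_p(x)}{\sigma_k(x)},\qquad F_p(x)=\sum_{|S|=k}p(S)\,x^S.$$
It does not change when $x$ is rescaled. We write $\mathrm{OPT}(p)$ for the sum of the $k$ largest entries of $p$. We write $\Lambda(p)$ for the $\ell_2$ norm of its $k^2$ largest entries, or of all entries if $k^2\ge m$.

## 4 Two Adaptation Mechanisms

The interface keeps a reward matrix $R(t)$ with rows $R_j(t)$ and proceeds as follows.

a. Start from any matrix $R(0)$ with positive entries, such as the scores of a ranking function.

b. On receiving query $j$, return a $k$-list $S$ from $R_j(t)$.

c. If the interaction fails, change nothing. If it succeeds with intent $i$, apply one of two rules.

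   - *Click rule:* add 1 to $R_{ji}$.
   - *Satisfaction rule:* add 1 to $R_{jl}$ for every $l\in S$.

The payoff is $u(t)=\sum_j\lambda_jU_{p^j}(R_j(t))$. Two comments are in order.

- In [21], a list is a set of cardinality $k$, and its probability is written as a product with no normalizing constant. Step b normalizes that product over the $k$-element sets. Equivalently, it makes $k$ independent draws conditioned to be distinct. Our results concern this sampler.
- Row $j$ changes only when query $j$ is submitted, which happens infinitely often. We may therefore study one query at a time, counting only its own interactions.

## 5 Analysis of the Learning Rules

Until Corollary 5.8 we fix a query, with intent distribution $p$ and reward row $X(t)$. Entries of $p$ may be zero. We first identify the limit of each rule and then estimate its payoff.

### 5.1 The Limiting Strategy

Let $L(x)=\sum_i\ell_ix_i$ with all $\ell_i>0$, and let $\Delta_L=\{x\ge0:L(x)=k\}$. For nonzero $b\ge0$, put $F_b(x)=\sum_{|S|=k}b(S)x^S$. The all-ones vector $b$ gives $F_b=k\sigma_k$. The next lemma also allows $m=k$.

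**Lemma 5.1** *The function $F_b^{1/k}$ is concave on the nonnegative orthant. A point $z\in\Delta_L$ maximizes $F_b$ on $\Delta_L$ if and only if $F_b(z)>0$ and*
$$\partial_iF_b(z)\le\ell_iF_b(z)\quad\text{for all }i,\text{ with equality if }z_i>0.\tag{2}$$
*The maximizer is unique if $k\ge3$ or if all entries of $b$ are positive.*

**Proof:** By (F3), the polynomial
$$D(y)=\sum_ib_i\partial_i\sigma_{m-k+1}(y)=\sum_{|S|=k}b(S)\,y^{[m]\setminus S}$$
is stable. Being homogeneous, it also has no zeros with all variables in the lower half-plane. Hence $F_b(x)=x^{[m]}D(1/x_1,\dots,1/x_m)$ is stable, and (F4) gives concavity. Condition (2) is the first-order condition for the concave function $\log F_b$. The Lagrange multiplier is 1 by Euler's identity.

Take two maximizers, with midpoint $z$ and difference $v$, and let $Z$ be the support of $z$. The polynomial $F_b$ is constant on the segment between them, hence on the whole line. Its restriction to the variables in $Z$ has the same form as $F_b$. By (F4), the derivative of this restriction in direction $v$ is zero.

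Fix $A\subset Z$ with $|A|=k-2$, and put $\eta_i=b_i+b(A)/2$ for $i\in Z\setminus A$. The coefficients of the monomials $x^Ax_i$ in that derivative give $Hv_{Z\setminus A}=0$, where $H_{il}=\eta_i+\eta_l$ for $i\ne l$ and $H_{ii}=0$. We have
$$w^{\top}Hw=2\Big(\sum_i\eta_iw_i\Big)\Big(\sum_iw_i\Big)-2\sum_i\eta_iw_i^2 .$$
If all $\eta_i$ are positive, this form is negative definite on $\{\sum_iw_i=0\}$ and positive at the all-ones vector. Then $H$ is nonsingular, so $v$ vanishes outside $A$.

If $b$ is positive, we can choose $A$ to avoid any given index, so $v=0$. If $k\ge3$, pick $i_0\in Z$ with $b_{i_0}>0$. We can choose $A$ to contain $i_0$ and avoid any other given index. So $v$ vanishes outside $i_0$, and $L(v)=0$ gives $v=0$. □

**Lemma 5.2** *Let $F=F_b$, and let $M$ be its set of maximizers on $\Delta_L$. Let $X(t)$ be an adapted process with a fixed positive initial value and increments in $\{0,1\}^m$. Suppose that for some adapted $\gamma_t>0$,*
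$$E\big(X_i(t+1)-X_i(t)\mid\mathcal F_t\big)\le\gamma_t\,\frac{X_i\,\partial_iF(X)}{\ell_iF(X)},\qquad X=X(t),\tag{3}$$
*with equality whenever $i$ is in the support of some point of $M$. Suppose also that $L(X(t))\to\infty$ and $\sum_t\gamma_t/L(X(t))=\infty$ almost surely. Then $Y(t)=kX(t)/L(X(t))$ converges almost surely to a point of $M$.*

**Proof:** Let $\psi$ be the digamma function. It satisfies $\psi(s+1)-\psi(s)=1/s$ and $\psi(s)<\log s$, and $\psi(s)-\log s\to0$ as $s\to\infty$. For $z\in M$ define
$$V_z(t)=k\log L(X(t))-\sum_i\ell_iz_i\,\psi(X_i(t)).$$
This is bounded below, because $\sum_i\ell_iz_i=k$ and $X_i\le L(X)/\ell_i$.

By (3) and Euler's identity, the expected increment of $L$ is at most $k\gamma_t$. So the expected increment of $k\log L$ is at most $k^2\gamma_t/L$. The expected increment of the sum in $V_z$ is exactly $\gamma_t\,z\cdot\nabla F(X)/F(X)$. Put $G=F^{1/k}$. Concavity and homogeneity give $z\cdot\nabla G(X)\ge G(z)$, so
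$$\frac{z\cdot\nabla F(X)}{F(X)}\ge\frac{kG(z)}{G(X)}=\frac{k^2}{L(X)}\,\frac{G(z)}{G(Y)} .$$
Therefore
$$E\big(V_z(t+1)\mid\mathcal F_t\big)-V_z(t)\le-\frac{k^2\gamma_t}{L(X(t))}\Big(\frac{G(z)}{G(Y(t))}-1\Big)\le0 .$$
By supermartingale convergence [8], almost surely $V_z(t)$ converges and the middle terms are summable. Since $V_z$ is affine in $z$, almost surely it converges for all $z\in M$ at once.

As $\sum_t\gamma_t/L(X(t))=\infty$, some subsequence of $Y(t)$ converges to a point $z\in M$. For each $i$ with $z_i>0$, the nondecreasing sequence $X_i(t)$ then tends to infinity. Thus $V_z(t)$ equals
$$\sum_{i:z_i>0}\ell_iz_i\log\frac{z_i}{Y_i(t)}$$
up to a constant and a term $o(1)$. This sum converges, and its limit is zero because of the subsequence. It is $k$ times the relative entropy of the probability vector $(\ell_iz_i/k)$ with respect to $(\ell_iY_i(t)/k)$. Hence $Y(t)\to z$. □

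**Theorem 5.3** *The following hold almost surely.*

(a) *Under the satisfaction rule, $kX(t)/\sum_iX_i(t)$ converges to a maximizer $z$ of $F_p$ on $\{x\ge0:\sum_ix_i=k\}$, and $U_p(X(t))\to U_p(z)$. If $k\ge3$ or $p$ is positive, then $z$ is deterministic and does not depend on $X(0)$.*

(b) *Under the click rule, suppose that $p$ has at least $k$ positive entries. Then there is a unique $z\ge0$ with $\sigma_k(z)>0$ such that*
$$p_i\le c_i(z)\quad\text{for all }i,\text{ with equality if }z_i>0.\tag{4}$$
*The direction of $X(t)$ converges to that of $z$, and $U_p(X(t))\to\sum_iz_i$.*

(c) *Under the click rule, if $p$ has at most $k$ positive entries, then $\mu_i(X(t))\to1$ whenever $p_i>0$. Hence $U_p(X(t))\to1$.*

**Proof:** The state changes only on success, and success has positive probability in every state. So there are infinitely many successes.

(a) The expected increment of $X_i$ is
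$$\sum_{S\ni i}p(S)\frac{X^S}{\sigma_k(X)}=U_p(X)\,\frac{X_i\partial_iF_p(X)}{F_p(X)} .$$
This is (3) with $\ell_i=1$ and $\gamma_t=U_p(X(t))$. Each success increases $L$ by $k$, so the sum of $1/L(X(t))$ over successful interactions diverges. By Lévy's extension of the Borel–Cantelli lemma, $\sum_t\gamma_t/L(X(t))$ diverges too. Lemmas 5.1 and 5.2 now apply. Finally, $U_p$ is continuous at $z$, since $F_p(z)>0$ implies $\sigma_k(z)>0$.

(b) Put $\ell_i=1/p_i$ on the support of $p$. Any solution of (4) satisfies $z_i=p_i\mu_i(z)$ by (1). So it vanishes outside the support of $p$, and $\sum_i\ell_iz_i=k$. On that support, (4) is condition (2) for $\sigma_k$. Lemma 5.1 therefore shows that (4) has exactly one solution $z$.

For $p_i=0$, choose any $\ell_i>1/c_i(z)$. Then (2) holds in all $m$ coordinates, so $z$ is the unique maximizer of $\sigma_k$ on $\Delta_L$. The expected increment of $X_i$ is $p_iX_i\partial_i\sigma_k(X)/\sigma_k(X)$, so (3) holds with $\gamma_t=1$. Also $L(X(t))=O(t)$. Lemma 5.2 gives convergence, and $U_p(z)=\sum_ip_i\mu_i(z)=\sum_iz_i$.

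(c) Let $C$ be the total reward of the entities outside the support of $p$. It never changes. If $p_i>0$, every $k$-set avoiding $i$ contains such an entity, so $\sigma_k(X_{-i})\le C\sigma_{k-1}(X_{-i})$. By (1), $\mu_i\ge X_i/(X_i+C)$. Hence $X_i\to\infty$ and $\mu_i\to1$. □

### 5.2 Effectiveness with Clicks

Let $\alpha_k$ be the infimum, over all $m>k$ and all $p$, of the limiting payoff of the click rule divided by $\mathrm{OPT}(p)$. Let $\mathcal L_r(s)=\sum_{a=0}^r\binom ra s^a/a!$, which is the $r$th Laguerre polynomial evaluated at $-s$.

**Theorem 5.4** *For every $k\ge2$,*
$$\alpha_k=\min_{s\ge0}\Big(1+\frac sk\Big)\frac{\mathcal L_{k-1}(s)}{\mathcal L_k(s)},\qquad\frac34<\alpha_k\le\frac34+\frac1{4k}.$$
*In particular, $\alpha_2=(2+\sqrt2)/4$.*

**Proof:** By Theorem 5.3(c), we may assume that $p$ has more than $k$ positive entries. Put
$$\Phi(x)=\frac{\sum_ix_i}{\sum_{i\le k}c_i(x)} .$$
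Label the entities so that the first $k$ entries of $p$ are the largest. By (4), the limiting ratio is at least $\Phi(z)$. Conversely, take any positive $x$ and let $p$ be proportional to $c(x)$. A multiple of $x$ then solves (4), so the limiting ratio for this $p$ is at most $\Phi(x)$. By continuity, $\alpha_k$ is the infimum of $\Phi$ over positive vectors of all dimensions $m>k$.

Appending zero coordinates to $x$ does not change $\Phi$. The denominator of $\Phi$ is concave, by (1) and (F2). It is symmetric in the first $k$ coordinates and in the remaining ones. So averaging within each of these two groups does not increase $\Phi$. After rescaling, it suffices to consider
$$x=(1,\dots,1,s/N,\dots,s/N),$$
with $k$ ones and $N$ small entries, in the limit $N\to\infty$. In this limit $\sigma_k(x)\to\mathcal L_k(s)$ and $\sigma_{k-1}(x_{-1})\to\mathcal L_{k-1}(s)$. Hence $\alpha_k$ is the infimum of $\varphi(s)=(1+s/k)\mathcal L_{k-1}(s)/\mathcal L_k(s)$.

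Let $J$ be a random variable with $\Pr(J=a)$ proportional to $\binom ka s^a/a!$, and put $h=EJ/k$. Since $(k-a)\binom ka=k\binom{k-1}a$, we have $1-h=\mathcal L_{k-1}(s)/\mathcal L_k(s)$. Summing the relation $(a+1)^2\Pr(J=a+1)=s(k-a)\Pr(J=a)$ gives $EJ^2=sk(1-h)$. Therefore
$$\varphi(s)=1-h+h^2+\frac{\operatorname{Var}J}{k^2} .$$
Laguerre polynomials have only real positive zeros. So $J$ is a sum of $k$ independent Bernoulli variables, and $\operatorname{Var}J\le kh(1-h)$.

As $s$ runs from $0$ to $\infty$, $h$ runs continuously from 0 to 1. Thus $\varphi$ tends to 1 at both ends. For $s>0$ we have $\operatorname{Var}J>0$, so $\varphi>3/4$. Where $h=1/2$, we have $\varphi\le3/4+1/(4k)<1$. This shows that the minimum is attained and obeys the stated bounds. For $k=2$, $\varphi(s)=1-s/(s^2+4s+2)$, which is smallest at $s=\sqrt2$. □

### 5.3 Effectiveness without Clicks

For a vector $y\ge0$ indexed by some of the entities, let $A_r(y)$ be the expectation of $p(S)$ when $S$ is an $r$-list from $y$.

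**Lemma 5.5** *Suppose that $(p_i-p_l)(y_i-y_l)\ge0$ for all $i,l$. If $r\ge1$ and $\sigma_{r+1}(y)>0$, then*
$$A_r(y)\le A_{r+1}(y)\le\frac{r+1}{r}A_r(y).$$

**Proof:** By (1) and (F1), the probability that an $r$-list contains $i$ is nondecreasing in $r$. This gives the first inequality.

Let $a$ and $a'$ be the vectors of inclusion probabilities for lengths $r$ and $r+1$, divided by $r$ and $r+1$ respectively. Both are probability vectors, so
$$\frac{A_r}{r}-\frac{A_{r+1}}{r+1}=\sum_{i<l}(p_i-p_l)(a_ia'_l-a_la'_i).$$
Write $\tau_d=\sigma_d(y_{-il})$, so that $\sigma_d(y_{-l})=\tau_d+y_i\tau_{d-1}$, and similarly for $y_{-i}$. Expanding shows that $a_ia'_l-a_la'_i$ is a positive multiple of
$$y_iy_l(y_i-y_l)(\tau_{r-1}^2-\tau_r\tau_{r-2}).$$
By (F1) and the hypothesis, every term of the sum is nonnegative. □

The next lemma describes the limit of the satisfaction rule. For $k\ge3$, put
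$$\kappa=\frac{k^2}{(k-1)(k-2)}\le\frac92,\qquad\varepsilon=\frac6k+\frac km .$$

**Lemma 5.6** *Let $z$ maximize $F=F_p$ on $\{x\ge0:\sum_ix_i=k\}$. Put $U=U_p(z)$, $\mu_i=\mu_i(z)$, and $q_i=p_i/U$. Then:*

(i) *$z_i\le1$, $\;U\le\sum_ip_iz_i$, and $(p_i-p_l)(z_i-z_l)\ge0$ for all $i,l$;*

(ii) *if $k\ge3$, then $z_i\le k/m+\kappa q_i$;*

(iii) *$(1-\mu_i)^2(q_i-1/k)\le\mu_i$;*

(iv) *if $k\ge3$, then $(1-\mu_i)^2q_i\ge\mu_i-\varepsilon$.*

**Proof:** Note that $z$ has at least $k$ positive entries. Let $S$ be a $k$-list from $z$.

(i) By (2), $z_i=z_i\partial_iF/F=E[1_{i\in S}\,p(S)]/U$. Hence $z_i\le1$, and $\sum_ip_iz_i=E[p(S)^2]/U\ge U$.

For $i\ne l$, put $y=z_{-il}$. Expanding $F$ in the variables $z_i$ and $z_l$ gives
$$\partial_iF-\partial_lF=(p_i-p_l)\sigma_{k-1}(y)-(z_i-z_l)\,\sigma_{k-2}(y)\big(p_i+p_l+A_{k-2}(y)\big).\tag{5}$$
Here $\sigma_{k-2}(y)>0$. If $p_i>p_l$ and $z_i<z_l$, the right side is positive. But $z_l>0$, so the left side is at most zero by (2). This proves (i), and Lemma 5.5 now applies to every subvector of $z$.

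(ii) Let $z_l\le k/m$ be the smallest entry of $z$, and suppose $z_i>z_l$. Then the left side of (5) is nonnegative. By (F1), $\sigma_{k-1}(y)\le\frac k{k-1}\sigma_{k-2}(y)$.

Given $S\cap\{i,l\}$, the rest of $S$ is an $r$-list from $y$ with $k-2\le r\le k$. Lemma 5.5 therefore gives
$$U\le\frac k{k-2}\big(p_i+p_l+A_{k-2}(y)\big).$$
Substituting both estimates in (5) yields $z_i-z_l\le\kappa p_i/U$.

(iii) Put $\theta=\sigma_k(z_{-i})/\sigma_{k-1}(z_{-i})=(1-\mu_i)c_i(z)$. If $T$ is a $(k-1)$-list from $z_{-i}$, then
$$k\theta=k-z_i-E\,z(T),\tag{6}$$
because each $k$-set arises in $k$ ways by adding an element to a $(k-1)$-set. In particular, $\theta\le1$.

The claim is trivial if $\mu_i=1$, so assume $\mu_i<1$. Put $A=A_{k-1}(z_{-i})$ and $\delta=A_k(z_{-i})-A$. By Lemma 5.5, $0\le\delta\le A/(k-1)$. Conditioning on whether $i\in S$ gives
$$U=A+\mu_ip_i+(1-\mu_i)\delta\ \ge\ k\min\{p_i,\delta\}.\tag{7}$$
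Since $\partial_iF=\sigma_{k-1}(z_{-i})(p_i+A)$, condition (2) reads $p_i+A\le Uc_i(z)$. Subtract $U$ from both sides, use the equality in (7), and multiply by $1-\mu_i$. We obtain
$$(1-\mu_i)^2(p_i-\delta)\le U\big(\mu_i-(1-\theta)\big),\quad\text{with equality if }z_i>0.\tag{8}$$
If $p_i\le U/k$, then (iii) is trivial. Otherwise (7) gives $\delta\le U/k$, and (iii) follows from (8) and $\theta\le1$.

(iv) We have $A\le U$, by (7) if $\mu_i<1$, and because $U=p_i+A$ if $\mu_i=1$. By (ii),
$$E\,z(T)\le k^2/m+\kappa A/U\le k^2/m+\kappa .$$
Together with (6) and $z_i\le1$, this gives $1-\theta\le\varepsilon$.

If $\mu_i=0$, the claim is trivial. If $\mu_i=1$, then $\theta=0$, so $\varepsilon\ge1$ and the claim holds. Otherwise it follows from the equality in (8) and $\delta\ge0$. □

Let $f$ be the inverse of the function $y\mapsto y+\sqrt y$ on $[0,\infty)$. It is increasing and convex, with $f(0)=0$ and $f(s)\le s^2$. It defines the Orlicz norm
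$$\omega(v)=\inf\Big\{a>0:\sum_if(|v_i|/a)\le1\Big\},$$
and $\omega(v)\le\|v\|_2$. The uniform distribution on $d$ entities has norm $1/(1+\sqrt d)$.

Put $C_k=2$ for $k\le4$ and $C_k=k/(k-2)$ for $k\ge4$. Let $\beta_k$ be the infimum of $U_p(z)/\mathrm{OPT}(p)$ over all $m>k$, all $p$, and all maximizers $z$ in Theorem 5.3(a).

**Theorem 5.7** *For all $2\le k<m$, all $p$, and all positive initial rewards, the limiting payoff $U$ of the satisfaction rule almost surely satisfies*

(a) $\max\{\Lambda(p)/3,\ k/m\}\le U\le3\Lambda(p)+k/m$;

(b) $\mathrm{OPT}(p)/(2+\sqrt k)\le U\le C_k\|p\|_2+k/m$;

(c) $\omega(p)-1/\sqrt k\le U\le\omega(p)+6/k+k/m$.

*Moreover, $1/(2+\sqrt k)\le\beta_k\le C_k/\sqrt k$, so $\sqrt k\,\beta_k\to1$.*

**Proof:** We use the notation of Lemma 5.6, and write $\Lambda=\Lambda(p)$.

*Lower bounds.* Put $w_i=(q_i-1/k)_+$ and $y_i=w_i\mu_i$. Then $\sum_iy_i\le\sum_iq_i\mu_i=1$. Multiplying (iii) by $w_i$ gives $w_i^2(1-\mu_i)^2\le y_i$, that is,
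$$w_i\le y_i+\sqrt{y_i}.\tag{9}$$
Recall that $q_i\le w_i+1/k$. Summing over any $k$ entities and applying Cauchy–Schwarz gives $\mathrm{OPT}(p)/U\le2+\sqrt k$.

By (9), $\|w\|_2\le2$. Taking the $\ell_2$ norm over any $k^2$ or fewer entities gives $\Lambda/U\le3$.

By (9) again, $\sum_if(w_i)\le1$, so $\omega(w)\le1$. Write $p=Uw+v$ with $v_i=\min\{p_i,U/k\}$. Then $\|v\|_2^2\le U/k\le1/k$, and so $\omega(p)\le U+1/\sqrt k$.

Finally, $\mu_i-\mu_l=(z_i-z_l)\sigma_{k-1}(z_{-il})/\sigma_k(z)$. By (i), the vectors $p$ and $\mu$ are similarly ordered. Their sums are $1$ and $k$, so Chebyshev's sum inequality gives $U\ge k/m$.

*Upper bounds in (a) and (b).* For $k\le4$, both follow from $U\le\mathrm{OPT}(p)\le\sqrt k\,\Lambda$. Let $k\ge5$, so that $\sqrt\kappa\le C_k\le2$. We use that $U\le a+b^2/U$ implies $U\le a+b$ for $a,b\ge0$.

By (i) and (ii),
$$U\le\sum_ip_iz_i\le\frac km+\frac{\kappa\|p\|_2^2}U,$$
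which gives (b). For (a), apply (ii) only to the $k^2$ largest entries of $p$. Every other entry is at most $\Lambda/k$, and $\sum_iz_i=k$. Hence $U\le k/m+\Lambda+\kappa\Lambda^2/U$, and so $U\le k/m+3\Lambda$.

*Upper bound in (c).* This is trivial for $k=2$. For $k\ge3$, put $\nu_i=(\mu_i-\varepsilon)_+$. By (iv), $\nu_i\le(1-\nu_i)^2q_i$. Multiplying by $q_i$ and taking square roots gives $q_i\nu_i+\sqrt{q_i\nu_i}\le q_i$, that is, $q_i\nu_i\le f(q_i)$. We may assume $U\ge\omega(p)$. Convexity of $f$ then gives
$$1-\frac\varepsilon U=\sum_iq_i(\mu_i-\varepsilon)\le\sum_if(p_i/U)\le\frac{\omega(p)}U .$$
Hence $U\le\omega(p)+\varepsilon$.

*The worst case.* The lower bound on $\beta_k$ is the first inequality of (b), which we proved for every maximizer. For the upper bound, let $p$ be uniform on $k$ entities. Then $\mathrm{OPT}(p)=1$ and $\|p\|_2=1/\sqrt k$. Let $m\to\infty$ in (b). □

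An unambiguous query shows where the loss comes from. Let $p_1=1$ and $k\ge3$. Each success gives one unit of reward to entity 1 and $k-1$ units to irrelevant entities. The maximizer of $F_p=x_1\sigma_{k-1}(x_{-1})$ has $z_1=1$ and all other entries equal to $(k-1)/(m-1)$. By (1),
$$U=\Big(1+\frac{(k-1)(m-k)}{k(m-1)}\Big)^{-1}\longrightarrow\frac k{2k-1}\qquad(m\to\infty).$$
With lists of length one, the same query is eventually answered with probability tending to 1.

The submartingale property of [21] therefore fails for the satisfaction rule for every $k\ge3$. It also fails for the click rule for every $k\ge2$, because $\alpha_k<1$. Indeed, take a single query whose deterministic limiting payoff is below $\mathrm{OPT}(p)$, and concentrate the initial rewards on the best list so that $u(0)$ exceeds that limit. A bounded submartingale cannot converge to a constant below its initial value.

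We now return to the whole game, where the user may choose any fixed strategy.

**Corollary 5.8** *Let $u_\infty=\lim_tu(t)$, which exists almost surely under both rules. For every prior $\pi$ and every fixed user strategy $P$, the following hold almost surely.*

(a) *Under the click rule, $u_\infty\ge\alpha_k\sum_j\lambda_j\mathrm{OPT}(p^j)$. If each query is used for at most $k$ entities, then $u_\infty=1$.*

(b) *Under the satisfaction rule,*
$$u_\infty\le\min\Big\{C_k\sqrt n\,\|\pi\|_2,\ \frac12+\frac6k\Big\}+\frac km .$$

(c) *Under the satisfaction rule with uniform $\pi$,*
$$u_\infty\le\frac1{1+\sqrt{m/n}}+\frac6k+\frac km .$$
*If $n$ divides $m$ and the user assigns $m/n$ entities to each query, then $u_\infty\ge1/(1+\sqrt{m/n})-1/\sqrt k$.*

**Proof:** Part (a) follows from Theorems 5.3(c) and 5.4.

For (b), Cauchy–Schwarz gives
$$\sum_j\lambda_j\|p^j\|_2=\sum_j\Big(\sum_i\pi_i^2P_{ij}^2\Big)^{1/2}\le\sqrt n\,\|\pi\|_2 .$$
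Also $\omega(p^j)\le1/2$ by the triangle inequality, since a point mass has norm $1/2$. Apply Theorem 5.7(b) and (c).

For (c), the sum $\sum_j\lambda_j\omega(p^j)=\sum_j\omega\big((\pi_iP_{ij})_i\big)$ is convex in $P$. So it is largest at a deterministic strategy. If that strategy assigns $d_j$ entities to query $j$, the sum equals $m^{-1}\sum_jd_j/(1+\sqrt{d_j})$. The function $d/(1+\sqrt d)$ is concave, so the sum is at most $1/(1+\sqrt{m/n})$, with equality when all $d_j$ are equal. Apply Theorem 5.7(c). □

The example in the introduction follows from (a) and (b), with $m=10^6$, $n=10^4$, and $k=100$.

## 6 Conclusion & Future Work

We analyzed both list reinforcement rules of [21] for a fixed user and product sampling of distinct entities. Both converge, but to limits of very different quality. The click rule always earns more than three quarters of the $\ell_1$ norm of the top $k$ intent probabilities. The satisfaction rule earns the order of the $\ell_2$ norm of the top $k^2$, plus the $k/m$ that a random list would earn. In the worst case, a click is thus worth a factor of order $\sqrt k$.

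We determined $\beta_k$ only asymptotically, and its exact value for fixed $k$ remains open. So do the rates of convergence, the behavior of other samplers such as draws with repetition, and the case of a user who learns while the interface does.
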